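# A Poisson Law for the Number of Stocks in $L_1$-restricted Portfolios with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor with logarithmic utility trades $d$ geometric Brownian motions, estimates their drifts from past prices, and bounds the $L_1$-norm of the portfolio weights by $c$. For $c$ of order $(\log d)^{-1/2}$, Gandy and Veraart (2013) found a Poisson limit for the number $N$ of stocks held when the stocks are independent, and a one-sided bound when they are equally correlated. We prove a Poisson approximation for every known nonsingular covariance matrix. The Wasserstein distance from $N-1$ to a Poisson law is at most $c$ times a constant that depends only on the estimation period, the largest volatility and the largest absolute excess drift. The order of this bound is optimal for large $c$. If these three quantities are bounded, the estimation period is fixed and the smallest eigenvalue of the covariance matrix stays away from zero, then for fixed $c$ the total variation error is $O((\log d)^{-1/4})$. We also obtain Poisson and normal limits when a possibly singular sample covariance matrix is used. For bounded parameters, any sample size $n\gg(\log d)^2$ suffices for these.

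KEY WORDS: optimal investment, estimation effects, lasso, vast portfolios, Poisson approximation, Chen–Stein method

## 1 Introduction

An investor in the market of Merton (1971) who does not know the drifts has to estimate them. Gandy and Veraart (2013) showed that the resulting expected log-utility can tend to $-\infty$ as the number $d$ of stocks grows, and that a bound $c$ on the $L_1$-norm of the weights prevents this. They also found that the restricted strategy holds very few stocks.

How many stocks does it hold, and how does the answer depend on the correlations? Theorem 5.4 of Gandy and Veraart (2013) says that, for independent stocks with a common volatility and $c$ of order $(\log d)^{-1/2}$, this number converges to one plus a Poisson variable. For constant positive correlation, their Theorem 5.5 gives an upper bound on its tail. Both proofs apply extreme value theory to an explicit formula for the strategy. No such formula is available for a general covariance matrix.

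We show that the Poisson law needs no special covariance structure. First, we bound the error of the Poisson approximation for all covariance matrices, drifts, thresholds and dimensions. In particular, this identifies the limit left open by Theorem 5.5. Second, we treat fixed and growing thresholds, including the value $c=1$ used in the empirical work of Gandy and Veraart (2013). Third, we show that neither term in our Wasserstein bound can be replaced by one that grows more slowly. Fourth, we allow the covariance matrix to be estimated, a case that Gandy and Veraart (2013) studied numerically.

Weight constraints as a remedy for estimation error have been studied by Jagannathan and Ma (2003), Brodie et al. (2009) and Fan et al. (2012). Pun and Wong (2016) use $L_1$-minimisation in the Merton problem. The mean number of active variables in the constrained lasso is given by a degrees-of-freedom formula (Kato, 2009), which Schmelzer and Hastie (2026) extend and apply to portfolios. Bellec and Zhang (2021) bound the variance of the number of variables selected by the penalised lasso. These results concern moments rather than the distribution. Kercheval and Sowunmi (2026) study the limiting fraction of active assets in the long-only minimum variance portfolio of a one-factor market.

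Geometrically, we study the dimension of the face of a polytope on which the projection of a Gaussian vector falls. Upper estimates for this dimension in terms of mean width and intrinsic volumes go back to Tsirelson (1982, 1985). For cones and centred Gaussian vectors, Goldstein et al. (2017) and Kabluchko (2026) prove central limit theorems, starting from a generating function identity of McCoy and Tropp (2014). For convex bodies, Lotz et al. (2020) prove concentration of the normalised intrinsic volumes, and Jaramillo and Melbourne (2022) compare them with a Poisson law. That distribution arises from projecting a non-Gaussian vector and differs from ours. We are not aware of an earlier Poisson approximation for the present problem with a general covariance matrix.

Our proofs use two identities. One is the classical Gaussian change of variables formula (Ramer, 1974; Üstünel and Zakai, 2000), which we combine with band-limited smoothing. The other is an exact identity for the face dimension (Lemma C.1), which makes the method of Chen (1975) applicable.

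Section 2 describes the model. Section 3 treats a known covariance matrix and Section 4 an estimated one. Sections 5 and 6 discuss and summarise the results. The proofs are collected in the appendices.

## 2 Model Definition and Earlier Limit Theorems

### 2.1 The Market and the Plug-in Strategy

There is a bond with interest rate $r$, and there are $d$ stocks with

$$\frac{dS_i}{S_i}=\mu_i\,ds+\sum_{j=1}^d\sigma_{ij}\,dW_j(s),\qquad i=1,\dots,d.$$

Here $W$ is a standard Brownian motion and $\Sigma=\sigma\sigma^\top$ is nonsingular. Constant proportions $\pi\in\mathbb R^d$ give expected log-growth at rate $r+\pi^\top(\mu-r1)-\frac12\pi^\top\Sigma\pi$.

Prices are observed over a period of length $t=t_{est}$. The estimator $\hat\mu_i=t^{-1}\log(S_i(0)/S_i(-t))+\Sigma_{ii}/2$ satisfies

$$\hat\mu\sim \mathrm N(\mu,\Sigma/t).\tag{2.1}$$

For $c>0$, the $L_1$-restricted plug-in strategy and its number of stocks are

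$$\hat\pi=\operatorname*{argmax}_{\|\pi\|_1\le c}\Big\{\pi^\top(\hat\mu-r1)-\tfrac12\pi^\top\Sigma\pi\Big\},\qquad N=\#\{i:\hat\pi_i\ne0\}.\tag{2.2}$$

With $Z\sim\mathrm N(0,I)$, define

$$R=c\sqrt t\,\max_i\sqrt{\Sigma_{ii}},\qquad L=ct\,\|\mu-r1\|_\infty,\qquad w=c\sqrt t\;\mathbb E\|\sigma Z\|_\infty .$$

The quantities $R$ and $L$ do not involve the correlations. The quantity $w$ is $ct$ times the expected largest estimation error. If $e_{\min}$ is the smallest eigenvalue of $\Sigma$, then Jensen's inequality and the usual bound on Gaussian maxima give

$$c\sqrt{t\,e_{\min}}\;\mathbb E\|Z\|_\infty\le w\le R\sqrt{2\log(2d)},\tag{2.3}$$

and $\mathbb E\|Z\|_\infty=\sqrt{2\log d}+o(1)$. We also put

$$\kappa=\max_i\Sigma_{ii}/e_{\min}\ge1,\qquad \lambda=\mathbb EN-\mathbb P(\|\hat\pi\|_1=c).$$

We write $\mathrm{Poi}(a)$ for a Poisson variable with mean $a$. The distances $d_W(X,Y)$ and $d_{TV}(X,Y)$ are the suprema of $|\mathbb Ef(X)-\mathbb Ef(Y)|$ over 1-Lipschitz functions and over indicator functions, respectively. For integer-valued variables, $d_{TV}\le d_W$.

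### 2.2 Known Results as $d\to\infty$

Theorem 5.4 of Gandy and Veraart (2013) assumes that $\Sigma=\eta^2I$ and that the $\hat\mu_i$ are i.i.d. normal, say with variance $v$. This is (2.1) with $t=\eta^2/v$. The threshold is $c=\alpha c_d$, with norming constants $c_d\sim\sqrt{v/(2\log d)}$. The conclusion is that $N-1$ converges in law to $\mathrm{Poi}(\alpha\eta^2)$.

Their Theorem 5.5 assumes $\Sigma=\eta^2((1-\rho)I+\rho11^\top)$ with $\rho>0$, equal drifts, and $c=\alpha(2\log d)^{-1/2}$. For even $k\ge2$, it bounds the limit of $\mathbb P(N>k)$ by

$$2\,\mathbb P\Big(\mathrm{Poi}\big(\alpha\eta\sqrt{(1-\rho)t}\big)\ge k/2+1\Big).\tag{2.4}$$

## 3 The $L_1$-restricted Strategy with Estimated Drift

### 3.1 Poisson Approximation

The following theorem is our main result.

**Theorem 3.1.** *For every $d\ge1$, $\mu\in\mathbb R^d$, positive definite $\Sigma$, $t>0$ and $c>0$,*

$$d_W\big(N-1,\mathrm{Poi}(\lambda)\big)\le24\,(R+L),\tag{3.1}$$

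$$d_{TV}\big(N-1,\mathrm{Poi}(\lambda)\big)\le\frac{4\,(R+\sqrt\kappa\,L)}{\sqrt{\max(1,\lambda)}},\tag{3.2}$$

*and*

$$w-2L-\tfrac12R^2\le\lambda\le w.\tag{3.3}$$

The estimate (3.3) is an elementary consequence of the degrees-of-freedom formula and is derived in Appendix A. The bounds (3.1) and (3.2) are proved in Appendices B and C.

The right-hand side of (3.1) involves neither $d$ nor the correlations. Thus, when $R$ and $L$ are bounded, $N$ can be coupled with a Poisson variable at bounded expected distance, however large its mean becomes.

### 3.2 The Number of Stocks as $d\to\infty$

In the next statement all parameters may depend on $d$.

**Corollary 3.2.**

*(a) If $R+L\to0$, then $d_W(N-1,\mathrm{Poi}(w))\to0$.*

*(b) If $R$ and $\sqrt\kappa L$ are bounded and $w\to\infty$, then $d_{TV}(N-1,\mathrm{Poi}(w))=O(w^{-1/2})$.*

*(c) If $w\to\infty$ and $R+L=o(\sqrt w)$, then $\lambda/w\to1$ and $(N-\lambda)/\sqrt\lambda$ converges in law to $\mathrm N(0,1)$.*

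The proof is at the end of Appendix C. Suppose that $c$ and $t$ are fixed, that the volatilities and excess drifts are bounded, and that $e_{\min}$ is bounded away from zero. Then (2.3) shows that the error in (b) is $O((\log d)^{-1/4})$.

**Example 3.3 (Factor markets).** Let $\Sigma=\beta\beta^\top+\tau^2I$, where $\beta$ has a fixed number of columns and uniformly bounded entries. Fix $\tau>0$ and $t$, and let the excess drifts be uniformly bounded. Then $R+L=O(c)$ and $\kappa=O(1)$. The factors contribute $O(1)$ to $\mathbb E\|\sigma Z\|_\infty$, so

$$w=c\tau\sqrt t\,\big(\sqrt{2\log d}+O(1)\big).$$

Corollary 3.2 gives three regimes.

- If $c\sim\alpha(2\log d)^{-1/2}$, then $N-1$ converges in law to $\mathrm{Poi}(\alpha\tau\sqrt t)$.
- If $c$ is fixed, then $d_{TV}\big(N-1,\mathrm{Poi}(c\tau\sqrt{2t\log d})\big)=O((\log d)^{-1/4})$.
- If $(\log d)^{-1/2}\ll c\ll(\log d)^{1/2}$, then $(N-\lambda)/\sqrt\lambda$ is asymptotically standard normal.

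The first regime with $\beta=0$ recovers Theorem 5.4 of Gandy and Veraart (2013). With $\beta=\eta\sqrt\rho\,1$ and $\tau=\eta\sqrt{1-\rho}$, where $0<\rho<1$, it replaces the bound (2.4) by the exact limit

$$\lim_{d\to\infty}\mathbb P(N>k)=\mathbb P\Big(\mathrm{Poi}\big(\alpha\eta\sqrt{(1-\rho)t}\big)\ge k\Big),\qquad k=0,1,2,\dots$$

The drifts no longer have to be equal.

### 3.3 Sharpness

**Proposition 3.4.** *There is a constant $c_0>0$ such that $\inf_{a\ge0}d_W(N-1,\mathrm{Poi}(a))\ge c_0(R+L)$ for large $d$ in each of the following cases.*

*(a) $d=5^q$, $t=1$, $c=2\sqrt q$, $\mu=r1$, and $\Sigma$ is a suitable nonsingular correlation matrix. Here $L=0$, $w$ is of order $q$, and $\mathbb E|N-1-q|\to0$ as $q\to\infty$.*

*(b) $\Sigma=I$, $t=c=1$ and $\mu-r1=(\sqrt{2\log d},0,\dots,0)^\top$. Here $R=1$ and $L\to\infty$.*

The proof is in Appendix D. In case (a), $R$ is of order $\sqrt w$ and $N$ is asymptotically deterministic. Hence $o(\sqrt w)$ cannot be replaced by $O(\sqrt w)$ in Corollary 3.2(c).

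## 4 The $L_1$-restricted Strategy with Estimated Covariance

### 4.1 General Plug-in Matrices

Replace $\Sigma$ in (2.2) by a positive semidefinite matrix $Q$, keeping (2.1). The maximiser is almost surely unique (Appendix E), and we write $N_Q$ for its number of nonzero entries. The quantities $R$, $L$ and $w$ still refer to the true parameters. It is enough for $Q$ to give accurate variances for portfolios with few stocks.

**Theorem 4.1.** *Let $k\ge22w$ be an integer and let $0\le\varepsilon<1/2$. Suppose that $Q$ is deterministic and positive semidefinite, and that*

$$|v^\top(Q-\Sigma)v|\le\varepsilon\,v^\top\Sigma v\quad\text{whenever $v$ has at most $k+1$ nonzero entries.}\tag{4.1}$$

*Then, for an absolute constant $C$,*

$$d_W\big(\min(N_Q-1,k),\,\min(\mathrm{Poi}(w),k)\big)\le C\big(R+R^2+L+\varepsilon k+e^{-k/11}\big).$$

### 4.2 The Sample Covariance Matrix as $d\to\infty$

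Divide the estimation period into $n$ equal intervals, with log-return vectors $X_1,\dots,X_n$ and average $\bar X$. We use the estimators in (7.1) of Gandy and Veraart (2013):

$$\hat\Sigma=\frac{n}{t(n-1)}\sum_{j=1}^n(X_j-\bar X)(X_j-\bar X)^\top,\qquad\hat\mu^{\rm data}=\frac nt\bar X+\frac12\operatorname{diag}\hat\Sigma .$$

Let $\hat N$ be the number of stocks held when both are plugged into (2.2).

**Corollary 4.2.** *Suppose that $c$, $t$, $\max_i\Sigma_{ii}$ and $\|\mu-r1\|_\infty$ are bounded as $d\to\infty$, and that $n/((1+w)^2\log d)\to\infty$.*

*(a) If $c\to0$ and $w\to w_0<\infty$, then $\hat N-1$ converges in law to $\mathrm{Poi}(w_0)$.*

*(b) If $w\to\infty$, then $(\hat N-w)/\sqrt w$ converges in law to $\mathrm N(0,1)$.*

Both results are proved in Appendix E. In (a), the condition on the sample size is $n\gg\log d$. By (2.3), $n\gg(\log d)^2$ is always sufficient. No lower bound on the eigenvalues of $\Sigma$ is required, and $\hat\Sigma$ may be singular.

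## 5 Discussion

The reason that the correlations matter so little is visible in (A.6) below. The generating function of the face dimension differs from a Poisson generating function essentially through the fluctuations of $t\hat\pi^\top(\hat\mu-\mu)$. This quantity is close to $ct\|\hat\mu-\mu\|_\infty$. Gaussian concentration bounds the standard deviation of the latter by $R$ for every covariance matrix, whether or not the maximum has a Gumbel limit.

Except for its last step, Appendix B does not use the shape of the $L_1$-ball. It therefore gives the same Wasserstein bound for the face dimension under any full-dimensional polyhedral constraint contained in that ball. One example is $\pi\ge0$, $1^\top\pi\le c$.

The results have some limitations. We do not know whether $\kappa$ can be removed from (3.2). With an estimated covariance matrix and fixed $c$, we prove a normal limit but no total variation approximation. The numerical constants have not been optimised and are too large to be informative for markets of realistic size.

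## 6 Conclusions

For a known covariance matrix, the number of stocks in the $L_1$-restricted plug-in strategy is one plus a Poisson variable, up to a Wasserstein error that does not depend on the size or the correlation structure of the market. Up to the error in (3.3), the Poisson mean is $ct$ times the expected largest error in the estimated drifts. When $c$, $t$ and the volatilities are bounded, this is at most of order $\sqrt{\log d}$. The slow diversification observed by Gandy and Veraart (2013) is therefore a general feature of the strategy. Under the conditions of Corollary 4.2, the limit laws persist when the covariance matrix is estimated too.

## A Geometry of the Strategy and a Change of Variables

We write $|\cdot|$ for the Euclidean norm. If $\psi$ is $b$-Lipschitz, then

$$\operatorname{Var}\psi(Z)\le b^2,\qquad\mathbb E\,e^{y|\psi(Z)-\mathbb E\psi(Z)|}\le2e^{y^2b^2/2}\quad(y\ge0);\tag{A.1}$$

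see Boucheron et al. (2013, Theorems 3.20 and 5.5).

Put

$$Z=\sqrt t\,\sigma^{-1}(\hat\mu-\mu),\qquad\theta=\sqrt t\,\sigma^{-1}(\mu-r1),\qquad K=\{\sqrt t\,\sigma^\top\pi:\|\pi\|_1\le c\}.$$

Then $Z\sim\mathrm N(0,I)$, and

$$|x|\le R,\qquad|\langle\theta,x\rangle|\le L\qquad(x\in K).\tag{A.2}$$

The function $h(z)=\max_{x\in K}\langle z,x\rangle$ is $R$-Lipschitz, and $\mathbb Eh(Z)=w$.

To cover Section 4 as well, let $Q$ be positive definite and set $\Gamma=\sigma^{-1}Q(\sigma^{-1})^\top$. Section 3 is the case $\Gamma=I$. Define

$$M(z)=\max_{x\in K}\big\{\langle z+\theta,x\rangle-\tfrac12x^\top\Gamma x\big\},$$

and let $\Pi(z)$ be the maximiser. Then $\Pi(Z)=\sqrt t\,\sigma^\top\hat\pi$. The function $M$ is convex and continuously differentiable with $\nabla M=\Pi$, so it is $R$-Lipschitz.

Let $F$ be a nonempty face of $K$, possibly $K$ itself. Write $E_F$ for the linear subspace parallel to $F$, $P_F$ for the orthogonal projection onto $E_F$, and $\mathcal N_F$ for the normal cone of $K$ at $F$. This cone spans $E_F^\perp$. The first-order conditions give

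$$\Pi(z)\in\operatorname{relint}F\iff z+\theta\in\Gamma(\operatorname{relint}F)+\mathcal N_F.\tag{A.3}$$

These finitely many convex cells partition $\mathbb R^d$. On the cell of $F$ we have $P_F\Gamma\Pi(z)=P_F(z+\theta)$. Hence $\Pi$ is affine there, with positive semidefinite linear part

$$H_F=(P_F\Gamma|_{E_F})^{-1}P_F .$$

If $\Gamma=I$, then $H_F=P_F$.

For the random face $F$ with $\Pi(Z)\in\operatorname{relint}F$, put

$$D=\dim F,\qquad H=H_F,\qquad A=\langle Z,\Pi(Z)\rangle,\qquad B=|\Pi(Z)|^2 .$$

A proper face of the $L_1$-ball of dimension $j$ is a simplex whose relative interior points have $j+1$ nonzero entries. On $\{D=d\}$ the constraint does not bind, and almost surely no weight vanishes. Therefore

$$N_Q-1=D-\mathbb I(D=d)\quad\text{almost surely.}\tag{A.4}$$

In particular, $\lambda=\mathbb ED>0$ when $\Gamma=I$.

The next lemma is the piecewise affine case of the Gaussian change of variables formula.

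**Lemma A.1.** *For $s\ge0$ and measurable $\psi\ge0$,*

$$\mathbb E\Big[\psi(Z+s\Pi(Z))\det(I+sH)\,e^{-sA-s^2B/2}\Big]=\mathbb E\psi(Z).$$

*Proof.* The map $z\mapsto z+s\Pi(z)$ is the gradient of the strongly convex, differentiable function $|z|^2/2+sM(z)$. It is therefore a bijection of $\mathbb R^d$. On the cell of $F$ it is affine with determinant $\det(I+sH_F)>0$. Change variables on each cell, expand $|z+s\Pi(z)|^2$ in the Gaussian density, and sum over the cells. $\square$

For $a\ge0$, define the random entire function

$$\Phi_a(s)=\det(I+sH)\exp\big(-s(A-a)-s^2B/2\big).\tag{A.5}$$

We have $|A|\le R|Z|$ and $B\le R^2$, and $H$ takes finitely many values. Hence $\mathbb E\Phi_a$ is entire, and its Taylor coefficients are the expectations of those of $\Phi_a$. Lemma A.1 with $\psi=1$ and the identity theorem give

$$\mathbb E\Phi_a(s)=e^{as}\qquad(s\in\mathbb C).\tag{A.6}$$

Comparing $\Pi(Z)$ with a point of $K$ that attains $h(Z)$, and using (A.2), we also obtain

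$$h(Z)-2L-\tfrac12\max_{x\in K}x^\top\Gamma x\le A\le h(Z).\tag{A.7}$$

*Proof of (3.3).* For $\Gamma=I$ we have $\det(I+sH)=(1+s)^D$. The coefficient of $s$ in (A.6) then gives the degrees-of-freedom formula $\mathbb EA=\mathbb ED=\lambda$. Now take expectations in (A.7). $\square$

We record two more facts for $\Gamma=I$. In this case $\Pi(z)$ is the Euclidean projection of $z+\theta$ onto $K$, so $\Pi$ is 1-Lipschitz. Thus

$$A=G(Z)-\langle\theta,\Pi(Z)\rangle,\quad\text{where }G=M+\tfrac12|\Pi|^2\text{ is $2R$-Lipschitz.}\tag{A.8}$$

Hadamard's inequality gives $\operatorname{vol}K\le(2R)^d/d!$, and the standard Gaussian density is at most $2^{-d}$. Since $d!\ge d^{d/2}$,

$$\mathbb P(D=d)\le\min\big(1,(R/\sqrt d)^d\big)\le R/\sqrt d.\tag{A.9}$$

## B Proof of the Wasserstein Bound

Let $\Delta g(x)=g(x+1)-g(x)$. The following lemma uses the classical Jackson kernel.

**Lemma B.1.** *Let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz, let $\ell>0$, and put $u=\min(2,1/\ell)$. There is a function $g$ with $\|f-g\|_\infty\le\sqrt{12}\,\ell$ and $\|\Delta^jg\|_\infty\le u^{j-1}$ for all $j\ge1$.*

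*Proof.* Let $p$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has second moment 12, and its Fourier transform vanishes outside $[-1,1]$. Put $g(x)=\int f(x-\ell y)p(y)\,dy$. Then $\|f-g\|_\infty\le\sqrt{12}\,\ell$.

The derivative $g'$ is bounded by 1 and has spectrum in $[-1/\ell,1/\ell]$. Bernstein's inequality states that a bounded function $\psi$ with spectrum in $[-b,b]$ satisfies $\|\psi'\|_\infty\le b\|\psi\|_\infty$ (Boas, 1954, Chapter 11). Hence $\|g^{(j)}\|_\infty\le\ell^{1-j}$. Finally, $\|\Delta^jg\|_\infty\le\min(\|g^{(j)}\|_\infty,2^{j-1}\|g'\|_\infty)$. $\square$

Given such a $g$, define a linear functional on entire functions $\Psi(s)=\sum_jb_js^j$ by

$$\Lambda(\Psi)=\sum_{j\ge0}b_j\,\Delta^jg(0).$$

The series converges absolutely. Since $I+\Delta$ is the unit shift,

$$\Lambda\big((1+s)^m\Psi\big)=\sum_{j\ge0}b_j\,\Delta^jg(m),\qquad m=0,1,2,\dots\tag{B.1}$$

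Expanding $\Delta^jg(0)$ by the binomial formula gives $\Lambda(e^{as})=e^{-a}\sum_ia^ig(i)/i!$. The rearrangement is justified because $g$ grows at most linearly.

The coefficients of $\Phi_a$ are dominated by those of $\det(I+sH)\exp(s|A-a|+s^2B/2)$, which is integrable at $s=u$. So Fubini's theorem and (A.6) yield

$$\mathbb E\Lambda(\Phi_a)=\mathbb Eg(\mathrm{Poi}(a)).\tag{B.2}$$

*Proof of (3.1).* Let $\Gamma=I$ and $\ell=2(R+L)$. Let $f$ be 1-Lipschitz and take $g$ from Lemma B.1. Apply (B.1) with $m=D$ and $\Psi(s)=\exp(-s(A-\lambda)-s^2B/2)$. The term $j=0$ is $g(D)$, and $|\Delta^jg|\le\ell^{1-j}$ for $j\ge1$. Hence

$$|\Lambda(\Phi_\lambda)-g(D)|\le\ell\left[\exp\Big(\frac{|A-\lambda|}{\ell}+\frac{R^2}{2\ell^2}\Big)-1\right].$$

By (A.8), $|A-\lambda|\le|G(Z)-\mathbb EG(Z)|+2L$. By (A.1), the expectation of the exponential is therefore at most

$$2\exp\Big(\frac{5R^2}{2\ell^2}+\frac{2L}{\ell}\Big)=2\exp\Big(\frac58\Big(\frac R{R+L}\Big)^2+\frac L{R+L}\Big)\le2e .$$

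Together with (B.2), this gives

$$|\mathbb Ef(D)-\mathbb Ef(\mathrm{Poi}(\lambda))|\le(2\sqrt{12}+2e-1)\,\ell\le23(R+L).$$

By (A.4) and (A.9), replacing $D$ by $N-1$ costs at most $R$. $\square$

## C Proof of the Total Variation Bound

In this appendix $\Gamma=I$. With $F$ the random face, put $U=\langle Z,P_F\Pi(Z)\rangle$.

**Lemma C.1.** *For every $f:\{0,1,2,\dots\}\to\mathbb R$,*

$$\mathbb E[Df(D)]=\mathbb E\big[Uf(D)+(A-U)f(D+1)\big].$$

*Proof.* Let $F$ be a face of dimension $j$. The closure of its cell is the polyhedron $C_F=F+\mathcal N_F-\theta$. On $C_F$ we have $P_F\Pi(z)=P_F(z+\theta)$, while $(I-P_F)\Pi(z)$ is constant. Hence the vector field

$$V_F(z)=f(j)\,P_F\Pi(z)+f(j+1)\,(I-P_F)\Pi(z)$$

is bounded and affine on $C_F$, with divergence $jf(j)$.

Let $\varphi$ be the standard Gaussian density. Since $\operatorname{div}(\varphi V_F)=(\operatorname{div}V_F-\langle z,V_F\rangle)\varphi$, the difference between the two sides of the claim is

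$$\sum_F\int_{C_F}\operatorname{div}(\varphi V_F)\,dz .$$

By the divergence theorem, this is the sum of the outward fluxes through the facets of all cells. Gaussian decay rules out a contribution from infinity.

Each $C_F$ is congruent to the orthogonal product of $F$ and $\mathcal N_F$. The facets of $\mathcal N_F$ are the normal cones of those faces that have $F$ as a facet. Consequently, the facets of the cells are exactly the walls $F'+\mathcal N_F-\theta$, where $F'$ is a facet of $F$. Each wall occurs twice, once for $C_F$ and once for $C_{F'}$.

The outer unit normal of $C_F$ at this wall is a vector $\nu\in E_F\cap E_{F'}^\perp$, and that of $C_{F'}$ is $-\nu$. If $\dim F=j$, then $\dim F'=j-1$, so on the wall

$$\langle V_F,\nu\rangle=f(j)\langle\Pi,\nu\rangle=\langle V_{F'},\nu\rangle .$$

The fluxes therefore cancel in pairs. $\square$

*Proof of (3.2).* Put $\bar\lambda=\max(1,\lambda)$. We may assume $R\le\sqrt{\bar\lambda}$, since otherwise the bound is trivial.

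For every set $J$ of nonnegative integers there is a function $f$ with

$$\lambda f(j+1)-jf(j)=\mathbb I(j\in J)-\mathbb P(\mathrm{Poi}(\lambda)\in J)\qquad(j\ge0),$$

such that $|f(j)|\le\bar\lambda^{-1/2}$ and $|\Delta f(j)|\le\bar\lambda^{-1}$ for $j\ge1$ (Barbour et al., 1992, Lemma 1.1.1). Lemma C.1 gives

$$\mathbb E[\lambda f(D+1)-Df(D)]=\mathbb E[(\lambda-A)f(D+1)]+\mathbb E[U\,\Delta f(D)].$$

As $U=0$ on $\{D=0\}$, it follows that

$$d_{TV}(D,\mathrm{Poi}(\lambda))\le\bar\lambda^{-1/2}\,\mathbb E|A-\lambda|+\bar\lambda^{-1}\,\mathbb E|U|.\tag{C.1}$$

By (A.1), (A.2) and (A.8), the standard deviation of $A$ is at most $2R+L$. This bounds $\mathbb E|A-\lambda|$.

Next, $P_FZ=P_F\Pi(Z)-P_F\theta$, so $|U|\le R^2+R|P_F\theta|$. Every $x\in E_F$ has the form $\sqrt t\,\sigma^\top v$, where $v$ has at most $D+1$ nonzero entries. For such $x$,

$$|\langle\theta,x\rangle|\le t\|\mu-r1\|_\infty\sqrt{D+1}\,|v|,\qquad|v|\le|x|/\sqrt{t\,e_{\min}} .$$

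Thus $R|P_F\theta|\le L\sqrt{\kappa(D+1)}$, and Jensen's inequality gives $\mathbb E|U|\le R^2+L\sqrt{2\kappa\bar\lambda}$.

The right-hand side of (C.1) is therefore at most $(3R+(1+\sqrt2)\sqrt\kappa L)/\sqrt{\bar\lambda}$. Since $\bar\lambda\le d$, (A.4) and (A.9) show that replacing $D$ by $N-1$ adds at most $R/\sqrt{\bar\lambda}$. $\square$

*Proof of Corollary 3.2.* Part (a) follows from (3.1), (3.3) and $d_W(\mathrm{Poi}(\lambda),\mathrm{Poi}(w))=w-\lambda$.

The Hellinger affinity of $\mathrm{Poi}(a)$ and $\mathrm{Poi}(b)$ is $\exp(-(\sqrt a-\sqrt b)^2/2)$, so their total variation distance is at most $|\sqrt a-\sqrt b|$. In (b) we have $w-\lambda=O(1)$, and the claim follows from (3.2).

In (c), (3.3) gives $\lambda/w\to1$. The right-hand side of (3.1) is then $o(\sqrt\lambda)$, and the central limit theorem for $\mathrm{Poi}(\lambda)$ applies. $\square$

## D Proof of Sharpness

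*Proof of Proposition 3.4(a).* The unit sphere of $\mathbb R^q$ has a $1/2$-net with at most $5^q$ points. Repeating points if necessary, list it as $v_1,\dots,v_d$. For $0\le\zeta<1$, let

$$K_\zeta=c\operatorname{conv}\big\{\pm(\sqrt{1-\zeta^2}\,v_i,\ \zeta e_i):1\le i\le d\big\}\subset\mathbb R^{q+d},$$

where $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$.

For $\zeta>0$, the Gram matrix $\Sigma$ of the vectors $(\sqrt{1-\zeta^2}\,v_i,\zeta e_i)$ is a nonsingular correlation matrix, and $K_\zeta$ is linearly isometric to the corresponding polytope $K$. The projection $\Pi_\zeta(z)$ onto $K_\zeta$ depends only on the component of $z$ in the span of $K_\zeta$. We may therefore compute $D$ and $A$ using a standard normal vector $Z$ in $\mathbb R^{q+d}$.

Every unit vector of $\mathbb R^q$ has inner product at least $7/8$ with some $v_i$. So $K_0$ contains the ball of radius $7c/8>\sqrt{3q}$ in $\mathbb R^q\times\{0\}$. Also $\langle z,\Pi_0(z)\rangle\ge0$, because $0\in K_0$. As $\zeta\to0$, we have $K_\zeta\to K_0$ in Hausdorff distance, and so $\Pi_\zeta\to\Pi_0$ pointwise. By dominated convergence,

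$$\lim_{\zeta\to0}\lambda=\mathbb E\langle Z,\Pi_0(Z)\rangle\ge\mathbb E\big[\chi_q^2\,\mathbb I(\chi^2_q\le3q)\big]=q-o(1)\qquad(q\to\infty).$$

The probability that $\Pi_\zeta(Z)$ lies in the relative interior of a $j$-dimensional face $F$ is at most $\mathbb P(P_FZ\in P_FF)\le\operatorname{vol}_j(F)$. For $j>q$ this volume tends to zero with $\zeta$. Hence $\mathbb E(D-q)^+\to0$ as $\zeta\to0$, for each fixed $q$.

Now $\mathbb E|D-q|=q-\lambda+2\mathbb E(D-q)^+$ and $\mathbb P(D=d)\le\mathbb E(D-q)^+$. Choosing $\zeta=\zeta(q)$ small enough, we obtain $\mathbb E|N-1-q|\to0$. By (2.3) and (3.3), $w$ is of order $q$.

Finally, $\mathbb E|\mathrm{Poi}(a)-q|$ is at least a constant times $\sqrt q$, uniformly in $a$. For $a\le q/2$ this follows from the mean. For $a>q/2$ it holds because all atoms of $\mathrm{Poi}(a)$ are $O(q^{-1/2})$. The test function $|x-q|$ now gives the claim. $\square$

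*Proof of Proposition 3.4(b).* Write $y=\hat\mu-r1=(L+Z_1,Z_2,\dots,Z_d)^\top$. The strategy is the soft-thresholding rule $\hat\pi_i=\operatorname{sgn}(y_i)(|y_i|-b)^+$, with a random level $b\ge\|y\|_\infty-1$. In particular, $A\ge-|Z_1|$.

The event $\Omega=\{|\max_{i\ge2}|Z_i|-L|\le1\}$ is independent of $Z_1$, and its probability tends to one. Let $L\ge4$.

- On $\Omega\cap\{Z_1>2\}$ we have $b>L+1$, so $N=1$.
- On $\Omega\cap\{-4<Z_1<-3\}$ we have $b\ge L-2>|y_1|$. Then $\hat\pi_1=0$ and $\|\hat\pi\|_1=1$, so $A\ge L-2$.

Since $\mathbb E(N-1)\ge\mathbb EA-1$, there is $c_1>0$ such that $\mathbb P(N=1)\ge c_1$ and $\mathbb E(N-1)\ge c_1L$ for large $d$.

If $a\le c_1L/2$, comparing means gives a distance of at least $c_1L/2$. If $a>c_1L/2$, use the test function $(c_1L/4-x)^+$. Its expectation is at least $c_1^2L/4$ at $N-1$. At $\mathrm{Poi}(a)$ it is $O(1)$, uniformly in such $a$, by Chebyshev's inequality. $\square$

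## E Proofs for the Estimated Covariance Matrix

Below, $C$ denotes absolute constants.

*Proof of Theorem 4.1.* Assume first that $Q$ is positive definite. Put

$$\ell=R+R^2+L+\varepsilon k,\qquad u=\min(2,1/\ell),\qquad Y(z)=|h(z)-w|.$$

The maximum in (A.7) is attained at a vertex of $K$, so by (4.1) it is at most $3R^2/2$. Thus

$$|A-w|\le Y(Z)+2\ell.\tag{E.1}$$

Let $f(x)=f_0(\min(x,k))$ with $f_0$ 1-Lipschitz, and take $g$ from Lemma B.1. After subtracting the same constant from $f$ and $g$, we may assume $g(0)=0$. Then $|g(j)|\le k+7\ell$ for $j\ge0$. In view of (B.2), we need to bound $\mathbb E|\Lambda(\Phi_w)-g(D)|$.

Let $\gamma_1,\dots,\gamma_D$ be the nonzero eigenvalues of $H$. They are the reciprocals of the eigenvalues of the quadratic form $\Gamma$ restricted to $E_F$.

*Step 1: the event $\{D\le k\}$.* Here (4.1) applies to all of $E_F$, so $|\gamma_i-1|\le2\varepsilon$. Write $\exp(-s(A-w)-s^2B/2)=\sum_jb_js^j$ and $1+s\gamma_i=(1+s)+(\gamma_i-1)s$. By (B.1),

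$$\Lambda(\Phi_w)=\sum_{J\subset\{1,\dots,D\}}\ \prod_{i\in J}(\gamma_i-1)\sum_{j\ge0}b_j\,\Delta^{j+|J|}g(D-|J|).$$

The term with $J=\emptyset$ and $j=0$ is $g(D)$. The other terms sum in absolute value to at most

$$\ell\Big(1+\frac{2\varepsilon}\ell\Big)^k\exp\Big(\frac{|A-w|}\ell+\frac{R^2}{2\ell^2}\Big)\le C\ell\,e^{Y(Z)/\ell}.$$

By (A.1), this event contributes at most $C\ell$.

*Step 2: the event $\{D>k\}$.* Put $\Xi=\det(I+uH)\exp(u|A-w|+u^2B/2)\ge1$. Since $g(0)=0$, we have $|\Lambda(\Phi_w)|\le\Xi/u$. As $\ell\le1/u$, it follows that

$$|\Lambda(\Phi_w)-g(D)|\le(k+8/u)\,\Xi .$$

The face $F$ contains a proper face of $K$ of dimension $k$. On the subspace parallel to that face, $x^\top\Gamma x\le\frac32|x|^2$ by (4.1). By the min-max principle, at least $k$ of the $\gamma_i$ are at least $2/3$. For each of them,

$$\frac{1+u\gamma_i}{1+2u\gamma_i}\le1-\frac{2u}{3+4u}\le e^{-2u/11}.$$

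The remaining ratios are at most one. Hence $\det(I+uH)\le e^{-2uk/11}\det(I+2uH)$ on $\{D>k\}$.

Set $s=2u$. Since $Y$ is $R$-Lipschitz, $Y(Z)\le Y(Z+s\Pi(Z))+2uR^2$. Using (E.1) and $uR\le u\ell\le1$, we get

$$e^{u|A-w|+u^2B/2}\le C\,e^{2uw}\,e^{3uY(Z+s\Pi(Z))}\,e^{-sA-s^2B/2}.$$

Apply Lemma A.1 with $\psi=e^{3uY}$, and then (A.1). Because $k\ge22w$,

$$\mathbb E[\Xi\,\mathbb I(D>k)]\le Ce^{2uw-2uk/11}\le Ce^{-uk/11}.$$

This event therefore contributes at most

$$Cu^{-1}(uk+8)e^{-uk/11}\le Cu^{-1}e^{-uk/22}\le C(\ell+e^{-k/11}).$$

The last inequality holds because $u$ equals either $1/\ell$ or $2$.

*Step 3: from $D$ to $N_Q-1$.* Steps 1 and 2, (B.2) and $\|f-g\|_\infty\le\sqrt{12}\,\ell$ prove the theorem with $D$ in place of $N_Q-1$. By (A.4), the two truncated variables differ only if $D=d\le k$, and then by one. In that case (4.1) holds for all $v$, so $|Z+\theta|=|\Gamma\Pi(Z)|\le3R/2$. Looking at one coordinate shows that this has probability at most $CR$.

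*Step 4: singular $Q$.* For any positive semidefinite $Q$, the function $M$ is finite and convex, and every maximiser is a subgradient of $M$. Since $M$ is differentiable almost everywhere, the maximiser is almost surely unique.

The right-hand side of (A.3) still describes those $z$ for which a maximiser lies in $\operatorname{relint}F$. This set is null unless $\Gamma E_F+E_F^\perp=\mathbb R^d$. When that equality holds, $(x,y)\mapsto\Gamma x+y$ is an affine bijection from $\operatorname{aff}F\times E_F^\perp$ onto $\mathbb R^d$. So, for almost every $z$, there is such a face with

$$z+\theta=\Gamma x+y,\qquad x\in\operatorname{relint}F,\quad y\in\operatorname{relint}\mathcal N_F .$$

The solution $(x,y)$ depends continuously on $\Gamma$. Hence, for small $\zeta>0$, the maximiser for $\Gamma+\zeta I$ is close to $x$ and lies in the relative interior of the same face. If $F=K$, then almost surely no weight of the limiting portfolio vanishes. Thus $N_{Q+\zeta\Sigma}\to N_Q$ almost surely as $\zeta\to0$. The matrix $Q+\zeta\Sigma$ satisfies (4.1) with $\varepsilon+\zeta$, and letting $\zeta\to0$ completes the proof. $\square$

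*Proof of Corollary 4.2.* The matrix $(n-1)\hat\Sigma$ is Wishart with $n-1$ degrees of freedom and scale $\Sigma$, and it is independent of $\bar X$. Conditionally on $\hat\Sigma$, the estimator $\hat\mu^{\rm data}$ therefore satisfies (2.1) with $\mu$ replaced by $\mu'=\mu+\frac12\operatorname{diag}(\hat\Sigma-\Sigma)$.

We verify (4.1) by the standard restricted isometry argument (Candès and Tao, 2005). For $p\le m$, all singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+y$ of $\sqrt m$, with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this, after whitening, to each of the at most $d^{k+1}$ sets of $\min(k+1,d)$ stocks, with $m=n-1$ and $y^2=4(k+1)\log d$. If $k\log d/n\to0$, then with probability tending to one $Q=\hat\Sigma$ satisfies (4.1) with

$$\varepsilon=C\sqrt{k\log d/n}.$$

On this event $\|\mu'-\mu\|_\infty\le\varepsilon\max_i\Sigma_{ii}/2$. So $R$, and the value of $L$ computed from $\mu'$, are both $O(c)$. The value of $w$ is unchanged. We now apply Theorem 4.1 conditionally on $\hat\Sigma$.

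For (a), let $k\to\infty$ so slowly that $k^3\log d/n\to0$. The bound in Theorem 4.1 then tends to zero, uniformly on the event above, and the claim follows.

For (b), take $k=\lceil22w\rceil$. Then $\varepsilon k/\sqrt w=O(w\sqrt{\log d/n})\to0$, so the bound is $o(\sqrt w)$, again uniformly on that event. Since $(k-w)/\sqrt w\to\infty$, truncation at $k$ does not affect the limiting distribution function. The central limit theorem for $\mathrm{Poi}(w)$ gives the claim. $\square$
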